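\documentclass[11pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithmicx,algpseudocode}
\usepackage[ruled]{algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lhat}{\widehat{\ell}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\AlgB}{\textsc{Alg-B}}
\newcommand{\AlgZS}{\textsc{Alg-ZS}}

\title{\bfseries Optimal Sample and Query Complexity for \\ Zero-Sum Matrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the number of payoff queries required to solve a zero-sum game approximately. The input is an unknown $n\times n$ matrix with entries in $[0,1]$, a query returns one entry (exactly, or as a noisy sample), and the goal is to find an $\eps$-equilibrium. Since the work of Grigoriadis and Khachiyan (1995), the standard upper bound has been $O(n\eps^{-2}\log n)$, a logarithmic factor above the natural benchmark $n\eps^{-2}$.

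We show that the correct rate is neither of the two. With noisy queries and confidence $1-\delta$, we give an algorithm that uses $O\big(\frac{n}{\eps^2}\log\frac{\kappa}{\delta}\big)$ queries, where $\kappa=\min\{n,\frac{\ln n}{\eps}\}$. In particular, $O(n\log\log n)$ queries suffice at constant accuracy and confidence. The algorithm is uncoupled: each player runs a bandit learner. Its analysis adapts the slabs and representative arms of bandit range searching to an adaptive opponent.

Finally, we prove matching lower bounds. For noisy queries they hold for all $n\ge2$ and all sufficiently small $\eps$ and $\delta$. For exact queries and constant confidence they hold whenever $n^{-1/2+\Omega(1)}\le\eps\le1/50$, so in that range the randomized query complexity of zero-sum games is $\Theta\big(\frac{n}{\eps^2}\log\frac{\log n}{\eps}\big)$.
\end{abstract}

\section{Introduction}
\label{section:introduction}

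Solving a two-player zero-sum game is a basic primitive of learning theory. It underlies boosting, robust and multi-distribution learning, and learning by self-play; see, e.g., \cite{FS99,CHW12,HJZ22}. In its basic form, the problem takes a payoff matrix $A\in[0,1]^{n\times n}$ and asks for a pair of mixed strategies whose duality gap is at most $\eps$.

In many applications the matrix is not written down. As a stylized example, let the rows be candidate models, let the columns be test environments, and suppose that we want the mixture of models with the best worst-case score. An entry can then be accessed only by running one model in one environment, and the observed score may be random. The relevant cost is the number of such queries.

Grigoriadis and Khachiyan~\cite{GK95} showed that $O(n\eps^{-2}\log n)$ exact queries suffice for a randomized algorithm. Self-play between adversarial bandit algorithms gives the same bound with noisy queries~\cite{ACFS02,Neu15}. On the other side, best arm identification is a special case of the noisy problem, and it requires $\Omega(n\eps^{-2})$ samples~\cite{MT04}. For best arm identification, median elimination removes the $\log n$ factor~\cite{EMM06}. To the best of our knowledge, it has remained open whether this factor can be removed, or reduced at all, for games, even at constant $\eps$. The current work settles this question.

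\paragraph{Our Contributions and Techniques.}
Write $\kappa\coloneqq\min\{n,(\ln n)/\eps\}$ and let $\delta$ denote the failure probability. We prove the following.

\begin{itemize}
\item[(i)] An $\eps$-equilibrium can be found with $O\big(\frac{n}{\eps^2}\log\frac{\kappa}{\delta}\big)$ queries, noisy or exact (Theorem~\ref{theorem:upper}). At constant confidence, this improves on $n\eps^{-2}\log n$ whenever $\eps=n^{-o(1)}$.
\item[(ii)] With noisy queries, $\Omega\big(\frac{n}{\eps^2}\log\frac{\kappa}{\delta}\big)$ queries are necessary, for all $n\geq2$, $\eps\le1/50$ and $\delta\le1/8$ (Theorem~\ref{theorem:noisy-lb}).
\item[(iii)] With exact queries and $\delta=1/3$, $\Omega\big(\frac{n}{\eps^2}\log\frac{\log n}{\eps}\big)$ queries are necessary when $n^{-1/2+\theta}\le\eps\le1/50$, for any fixed $\theta>0$ (Theorem~\ref{theorem:exact-lb}). Some such restriction is needed, since $n^2$ exact queries reveal the whole matrix.
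\end{itemize}
Hence, the complexity at constant accuracy is $\Theta(n\log\log n)$ in both models. At polynomially small accuracy (within the range of (iii), for exact queries), the bound of~\cite{GK95} is optimal, including its logarithm.

Our starting point is the work of Barman, Krishnamurthy, and Rahul~\cite{BKR21} on range searching over multi-armed bandits. They avoid a union bound over all arms as follows. The line is cut into a few \emph{slabs}, and each slab has a short list of \emph{representative arms}, which are defined through the true means and appear only in the analysis. The estimates of the representatives must be accurate. For all other arms, it is enough that the inaccurate estimates are few in number. The logarithmic factor is then governed by the number of representatives.

In a game, the arms that matter are not fixed in advance, because the opponent can react to the learner's estimation errors. We therefore cut \emph{time} into $O(1/\eps)$ slabs and appoint representatives online: at the end of each slab, they are the $k$ arms with the best true cumulative payoff, with $k=O(\eps^{-2}\log^2n)$. Two facts make this work. First, the opponent's history can be summarized by a sparse mixed strategy, and the accurately estimated arms form a \emph{hitting set} for the top-$k$ lists of all sparse strategies. Hence, at any time, fewer than $k$ arms have large regret, and at the end of a slab all of them are representatives. Second, we use a learner that forgets old estimation errors at a cost of order $\log(1/\eps)$, instead of $\log n$. A representative then needs to be accurate only \emph{after} its appointment, and a union bound over $O(k/\eps)$ appointments finishes the proof.

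For the lower bounds, we plant roughly $\kappa^{\Omega(1)}$ slightly biased columns. The row player can neutralize all of them once it knows where they are, and it loses if it overlooks even one.

\paragraph{Related Work.}
Deterministic algorithms need $\Omega(n^2)$ exact queries~\cite{GK95}. The randomized bound $O(n\eps^{-2}\log n)$ is also the one used in the literature on payoff queries~\cite{FS16}; see~\cite{FGGS15} for lower bounds in that literature. Clarkson et al.~\cite{CHW12} extend the method of~\cite{GK95} to linear classification, where they prove a lower bound of order $n\eps^{-2}$. Variance reduction~\cite{CJST19} improves the dependence on $\eps$ for algorithms that can afford to read the entire matrix. Under bandit feedback, the minimax bounds for extensive-form games, which include matrix games, are tight up to logarithmic factors~\cite{FMK23,Trees27}. Sharper results are available for \emph{pure} solutions: a strict saddle point can be found with $O(n)$ exact queries~\cite{DHJ24}, and instance-dependent bounds are known for noisy pure equilibria and maximin actions~\cite{MBJR24,GKK16}.

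Confining the union bound to a few critical estimates also appears in skyline identification~\cite{CSU18}, matroid bandits~\cite{CGL16}, and locally private hypothesis selection~\cite{PAA24}. Our learner combines known ingredients: implicit exploration~\cite{Neu15}, a regularizer with no $\log n$ overhead in the spirit of~\cite{AB10}, and a floor on the probabilities in the spirit of~\cite{HW98,ACFS02}. The sparse approximation of strategies is due to~\cite{Alt94,LY94}, and our hitting-set step is close to the $\eps$-net arguments of~\cite{HW87,Cla95}.

On the lower-bound side, the logarithmic price of finding every biased coin goes back to~\cite{FRPU94}. Haghtalab et al.~\cite{HJZ22} prove a lower bound for multi-distribution learning in which the number of hypotheses enters doubly logarithmically; it is the closest precedent that we know for our $\log\log n$ term. Lemma~\ref{lemma:spread} is a variant of the support lower bound of Klein and Young~\cite{KY15}. \\

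\noindent
\emph{Naive Algorithms:} Estimating every entry takes at least $n^2$ queries. A more tempting approach is self-play between bandit algorithms with pseudo-regret $O(\sqrt{nT})$~\cite{AB10}. This gives a pair of strategies whose \emph{expectations} form an $\eps$-equilibrium after $O(n\eps^{-2})$ rounds. However, the duality gap of the pair that is actually returned involves best responses that depend on the run, and pseudo-regret does not control these. Our lower bounds show that this approach cannot be repaired without losing a factor of $\log\kappa$.

\section{Notation and Preliminaries}
\label{section:notation}

A game is a matrix $A\in[0,1]^{n\times m}$ with $n,m\ge2$. The row player maximizes and the column player minimizes. Write $\Delta_n$ for the probability simplex, $A_j$ for the $j$th column, and $v\coloneqq\max_{x\in\Delta_n}\min_j x^\top A_j$ for the value of the game.

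A \emph{noisy query} to $(i,j)$ returns an independent sample from an unknown distribution on $[0,1]$ with mean $A_{ij}$. An \emph{exact query} returns $A_{ij}$. Exact queries are the special case of point masses.

\begin{definition}[$\eps$-equilibrium]
A pair $(x,y)\in\Delta_n\times\Delta_m$ is an $\eps$-equilibrium iff $\max_i (Ay)_i-\min_j x^\top A_j\le\eps$.
\end{definition}
In particular, such a pair satisfies $\min_jx^\top A_j\ge v-\eps$ and $\max_i(Ay)_i\le v+\eps$.

\begin{definition}[$(\eps,\delta)$-PAC guarantee]
An algorithm is $(\eps,\delta)$-PAC iff, on every instance, it returns an $\eps$-equilibrium with probability at least $1-\delta$. Its \emph{cost} is the maximum, over instances, of the expected number of queries.
\end{definition}

\paragraph{Repeated Play.}
We describe repeated play from the side of the column player, whose actions we call \emph{arms}. In round $t$, the learner draws $j_t$ from a distribution $p_t\in\Delta_m$ and an opponent chooses a row $i_t$. Both may depend on the past, and $i_t$ and $j_t$ are independent given the past. The learner observes only the answer $Y_t$ to the query $(i_t,j_t)$. Write $\ell_{t,j}\coloneqq A_{i_tj}$. For an interval of rounds $I$, the regret against arm $j$ is
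\[
R_I(j)\coloneqq\sum_{t\in I}(Y_t-\ell_{t,j}).
\]

\paragraph{Sparse Strategies.}
For a parameter $\alpha\in(0,1)$, define
\begin{equation}
s\coloneqq\left\lceil\frac{\ln(4m)}{2\alpha^2}\right\rceil
\qquad\text{and}\qquad
k\coloneqq\lceil s\ln n\rceil+1. \label{eq:sk}
\end{equation}
Let $\mathcal W\subset[0,1]^m$ be the set of all averages of $s$ rows of $A$, with repetition, so that $|\mathcal W|\le n^s$. We use the following property~\cite{Alt94,LY94}:
\[
\text{for every $x\in\Delta_n$ there exists $w\in\mathcal W$ with $|w_j-x^\top A_j|\le\alpha$ for all $j$.}\tag{P}
\]
To verify it, draw $s$ rows from $x$. By Hoeffding's inequality, their average fails with probability at most $2me^{-2s\alpha^2}<1$.

\section{Algorithm for Zero-Sum Games}
\label{section:upper}

\subsection{A Bandit Learner Against Finitely Many Rows}

Our learner, $\AlgB$ (Algorithm~\ref{algorithm:bandit}), is mirror descent with the regularizer $\Phi(p)\coloneqq\sum_j\phi(p_j)$, where
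\[
\phi(z)\coloneqq z\ln(mz)-\Big(z+\frac1m\Big)\ln(1+mz),\qquad
\phi'(z)=\ln\frac{mz}{1+mz},\qquad
\phi''(z)=\frac1{z(1+mz)}.
\]
Write $D(u,p)\coloneqq\Phi(u)-\Phi(p)-\langle\nabla\Phi(p),u-p\rangle$ for its Bregman divergence. The function $\phi$ resembles the negative entropy below $1/m$ and a logarithmic barrier above $1/m$. The point of this choice is that $\phi'$ varies by at most $\ln(1+1/\alpha)$ on $[\alpha/m,1]$, whatever the value of $m$.

\begin{algorithm}[h]
\small
\caption{$\AlgB$: bandit learner with $m$ arms}
\label{algorithm:bandit}
{\bf Input:} Number of arms $m$, horizon $T$, and parameter $\alpha\in(0,1)$.
\begin{algorithmic}[1]
\State Set $\gamma=\alpha/m$, $\ \Omega=\{p\in\Delta_m : p_j\ge\gamma\text{ for all }j\}$, and $p_1=(1/m,\ldots,1/m)$
\For{$t=1,\ldots,T$}
\State Draw $j_t\sim p_t$ and observe the loss $Y_t$
\State Set $\lhat_{t,j}=Y_t\,\one\{j_t=j\}/(p_{t,j}+\gamma)$ for every arm $j$ \Comment{Implicit exploration \cite{Neu15}}
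\State Set $p_{t+1}=\arg\min_{p\in\Omega}\ \gamma\langle\lhat_t,p\rangle+D(p,p_t)$ \Comment{Reduces to a one-dimensional root search}
\EndFor
\end{algorithmic}
\end{algorithm}

Throughout this subsection, write
\[
\Lambda\coloneqq\gamma\alpha T=\frac{\alpha^2T}{m}
\qquad\text{and}\qquad
\Err_I(j)\coloneqq\sum_{t\in I}(\lhat_{t,j}-\ell_{t,j}),
\]
and assume that $\Lambda\ge1$. The first lemma is essentially from~\cite{Neu15} and bounds the estimation errors. The second says that, on any interval, large regret against an arm requires a large error for that arm \emph{on the same interval}. Both are proved in Appendix~\ref{appendix:upper}.

\begin{lemma}
\label{lemma:ix}
Fix $e\ge0$ and let $J\subseteq[m]$ be determined by the first $e$ rounds. For every $z>0$, with probability at least $1-\exp(-z)$, we have $\gamma\sum_{j\in J}\Err_{(e,t]}(j)\le z$ for all $t\in(e,T]$.
\end{lemma}

\begin{lemma}
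\label{lemma:interval}
There is an event $\mathcal E_0$, of probability at least $1-\exp(-\Lambda)$, under which
\begin{equation}
R_I(j)\le8\alpha T+\Err_I(j) \label{eq:interval}
\end{equation}
for every arm $j$ and every interval $I=[1,t]$. If $\Lambda\ge\ln(1+1/\alpha)$, then under $\mathcal E_0$ this inequality holds for every interval $I\subseteq[1,T]$.
\end{lemma}

A union bound over all $m$ arms would now require $\Lambda\ge\ln m$. To avoid it, we cut the rounds into \emph{slabs} of length $\lceil\alpha T\rceil\le2\alpha T$; the last slab may be shorter. The \emph{boundaries} are the multiples of $\lceil\alpha T\rceil$ in $[1,T-1]$, and there are at most $1/\alpha$ of them. In the following definition and lemma we assume $k\le m$, and ties are broken by index.

\begin{definition}[Representative Arms]
\label{definition:representatives}
The representatives at a boundary $e$ are the $k$ arms with the smallest values of $\sum_{t\le e}\ell_{t,j}$ or, equivalently, with the largest values of $R_{[1,e]}(j)$.
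\end{definition}

The learner does not know the representatives. What matters is that they are determined by the first $e$ rounds. The next lemma implies that they include every arm against which the learner has fallen far behind.

\begin{lemma}
\label{lemma:few}
There is an event $\mathcal E_1$, of probability at least $1-\exp(-\Lambda)$, such that under $\mathcal E_0\cap\mathcal E_1$ the following holds. For every $t\le T$, fewer than $k$ arms satisfy $R_{[1,t]}(j)>11\alpha T$.
\end{lemma}
\begin{proof}
For $w\in\mathcal W$, let $J(w)$ be the set of $k$ arms with the smallest values of $w_j$. These sets depend only on $A$. Call an arm $j$ \emph{accurate} at time $t$ if $\Err_{[1,t]}(j)\le\alpha T$. Let $\mathcal E_1$ be the event that, at every time $t$, the accurate arms form a hitting set for the collection $\{J(w)\}_{w\in\mathcal W}$.

If $J(w)$ contains no accurate arm at time $t$, then $\gamma\sum_{j\in J(w)}\Err_{[1,t]}(j)>k\Lambda$. Hence, by Lemma~\ref{lemma:ix} and a union bound over $\mathcal W$, the event $\mathcal E_1$ fails with probability at most
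\[
n^s\exp(-k\Lambda)\le\exp(k-1-k\Lambda)\le\exp(-\Lambda).
\]

Now assume $\mathcal E_0\cap\mathcal E_1$ and suppose, towards a contradiction, that $k$ arms have regret more than $11\alpha T$ at time $t$. Apply Property (P) to the empirical distribution of $i_1,\ldots,i_t$. This gives $w\in\mathcal W$ with $|tw_j-\sum_{r\le t}\ell_{r,j}|\le\alpha T$ for all $j$. Let $j\in J(w)$ be accurate at time $t$. By the definition of $J(w)$, one of the $k$ arms with large regret, say $j'$, satisfies $w_j\le w_{j'}$. Therefore,
\[
R_{[1,t]}(j)\ge R_{[1,t]}(j')-2\alpha T>9\alpha T.
\]
Since $j$ is accurate, this contradicts~\eqref{eq:interval}.
\end{proof}

We can now bound the regret against all arms simultaneously.

\begin{theorem}
\label{theorem:regret}
Let $\alpha,\delta\in(0,1)$, let $k$ be as in~\eqref{eq:sk}, and suppose that
\[
T\ge\frac m{\alpha^2}\ln\frac{2+\min\{m,\,k/\alpha\}}{\delta}.
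\]
Then, for every $A\in[0,1]^{n\times m}$ and every opponent, $\AlgB$ satisfies $\max_jR_{[1,T]}(j)\le22\alpha T$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
The assumption on $T$ gives $\Lambda\ge1$ and $(2+\min\{m,k/\alpha\})\exp(-\Lambda)\le\delta$.

\noindent
Case {\rm I}: $m\le k/\alpha$. Apply Lemma~\ref{lemma:ix} to each singleton, with $z=\Lambda$. Together with Lemma~\ref{lemma:interval}, this bounds the regret against every arm by $9\alpha T$, except with probability $(m+1)\exp(-\Lambda)\le\delta$.

\noindent
Case {\rm II}: $m>k/\alpha$. Here $k<m$ and $\Lambda\ge\ln(1+1/\alpha)$, so~\eqref{eq:interval} applies to all intervals. Let $\mathcal E_2$ be the event that $\Err_{(e,T]}(j)\le\alpha T$ for every boundary $e$ and every representative $j$ at $e$. For each boundary $e$ and each rank in $[k]$, the representative of that rank is determined by the first $e$ rounds. Hence, Lemma~\ref{lemma:ix} shows that $\mathcal E_2$ fails with probability at most $(k/\alpha)\exp(-\Lambda)$. It follows that $\mathcal E_0\cap\mathcal E_1\cap\mathcal E_2$ has probability at least $1-\delta$. Assume this event and fix an arm $j$.

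The regret against $j$ grows by at most $2\alpha T$ within a slab. Thus, if $R_{[1,e]}(j)\le11\alpha T$ at every boundary $e$, then $R_{[1,T]}(j)\le13\alpha T$. Otherwise, let $e$ be the first boundary with $R_{[1,e]}(j)>11\alpha T$, and note that $R_{[1,e]}(j)\le13\alpha T$. By Lemma~\ref{lemma:few}, arm $j$ is a representative at $e$. Inequality~\eqref{eq:interval} and event $\mathcal E_2$ then give $R_{(e,T]}(j)\le9\alpha T$. Adding the two bounds completes the proof.
\end{proof}

\subsection{From Regret to Equilibria}

Our algorithm for games, $\AlgZS$ (Algorithm~\ref{algorithm:game}), lets two copies of $\AlgB$ play against each other.

\begin{algorithm}[h]
\small
\caption{$\AlgZS$: $(\eps,\delta)$-PAC algorithm for zero-sum games}
\label{algorithm:game}
{\bf Input:} Query access to $A\in[0,1]^{n\times m}$ and parameters $\eps,\delta$. \quad {\bf Output:} A pair of mixed strategies.
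\begin{algorithmic}[1]
\State Set $\alpha=\eps/44$. Let $T$ be the least integer that satisfies the condition of Theorem~\ref{theorem:regret} with failure probability $\delta/2$, both as stated and with $n$ and $m$ exchanged
\State Start one copy of $\AlgB$ on the $n$ rows and one on the $m$ columns
\For{$t=1,\ldots,T$}
\State Let the copies draw $i_t$ and $j_t$ independently, and query $(i_t,j_t)$ to obtain $Y_t$
\State Report the loss $1-Y_t$ to the row copy and the loss $Y_t$ to the column copy
\EndFor
\State \Return the empirical distributions $\bar x$ of $i_1,\ldots,i_T$ and $\bar y$ of $j_1,\ldots,j_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{theorem:upper}
Let $\eps,\delta\in(0,1/2]$, $N=\max\{n,m\}$, and $\kappa=\min\{N,(\ln N)/\eps\}$. Algorithm $\AlgZS$ is $(\eps,\delta)$-PAC and always makes $O\big(\frac N{\eps^2}\log\frac\kappa\delta\big)$ queries, noisy or exact.
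\end{theorem}
\begin{proof}
For both players, $k/\alpha=O(\eps^{-3}\ln^2N)$. Hence, $T$ has the stated order.

Apply Theorem~\ref{theorem:regret} to the column copy with matrix $A$, and to the row copy with the matrix whose $(j,i)$ entry is $1-A_{ij}$. With probability at least $1-\delta$,
\[
\frac1T\sum_tY_t-\min_j\bar x^\top A_j\le22\alpha
\qquad\text{and}\qquad
\max_i(A\bar y)_i-\frac1T\sum_tY_t\le22\alpha.
\]
Adding these inequalities shows that $(\bar x,\bar y)$ is an $\eps$-equilibrium.
\end{proof}

\section{Lower Bounds for Zero-Sum Games}
\label{section:lower}

In this section we show that Theorem~\ref{theorem:upper} is tight for $n\times n$ games. Both lower bounds rest on the following experiment.

There are $m$ columns. Each one is independently \emph{planted} with probability $\rho\le1/200$ and is \emph{ordinary} otherwise. An algorithm adaptively makes binary observations, each of a single column. Given the past, an observation has one of two known distributions, according to the type of its column. These distributions may depend on the query. They give probability at least $1/4$ to both outcomes, and the Kullback--Leibler divergence from the ordinary one to the planted one is at most $\beta^2$.

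The \emph{transcript} consists of the algorithm's random seed and all its observations. Let $N_j$ be the number of observations of column $j$, and let $L_j$ be their likelihood ratio (planted over ordinary). The likelihood of a transcript factorizes over the columns. Hence, given the transcript, the types are independent, and column $j$ is planted with the probability $\pi_j$ that satisfies $\frac{\pi_j}{1-\pi_j}=\frac{\rho}{1-\rho}L_j$.

\begin{lemma}
\label{lemma:light}
Suppose that $\E\sum_jN_j\le Q<\infty$, and write $u\coloneqq1+\beta^2Q/m$. Call column $j$ \emph{light} if
\[
N_j\le400u/\beta^2\qquad\text{and}\qquad\min\{\pi_j,1-\pi_j\}\ge\tfrac\rho2\exp(-400u).
\]
With probability at least $9/10$, at least $9m/10$ columns are light.
\end{lemma}
\begin{proof}
Condition on column $j$ being ordinary. Its likelihood ratio is then a nonnegative martingale, so $\E L_j\le1$. Also, $\E\ln(1/L_j)\le\beta^2\,\E N_j$ by Wald's identity. Since $|\ln L|\le2L+\ln(1/L)$, the variable $W_j\coloneqq|\ln L_j|+\beta^2N_j$ has conditional mean at most $2+2\beta^2\,\E[N_j\mid j\text{ is ordinary}]$. Summing over the columns gives
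\[
\E\sum_jW_j\,\one\{j\text{ is ordinary}\}\le2m+2\beta^2Q=2mu.
\]
Hence, the expected number of columns with $W_j>400u$ is at most $\rho m+m/200\le m/100$. By Markov's inequality, with probability at least $9/10$ there are at most $m/10$ such columns.

If $W_j\le400u$, then $N_j\le400u/\beta^2$, and both $\frac{\pi_j}{1-\pi_j}$ and its reciprocal are at least $\rho\exp(-400u)$. Such a column is light.
\end{proof}

\subsection{Lower Bound with Noisy Queries}

Throughout this subsection, $\eps\le1/50$. The row player will be able to protect any $h$ columns, but not most columns.

\begin{definition}[Shield]
A matrix $B\in[0,1/4]^{n\times n}$ is an $h$-shield iff (a) the average entry of every row is at most $\eps$, and (b) for every set $H$ of at most $h$ columns, there exists $x\in\Delta_n$ with $x^\top B_j\ge4\eps$ for all $j\in H$.
\end{definition}

\begin{lemma}
\label{lemma:shields}
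An $h$-shield exists for $h=h_1\coloneqq\lfloor\min\{n/4,\,1/(16\eps)\}\rfloor$ and for $h=h_2\coloneqq\lfloor\frac18\log_2n\rfloor$, provided that the respective number is positive.
\end{lemma}
\begin{proof}
For $h_1$, take $4\eps h_1$ times the identity matrix, and let $x$ be uniform on $H$.

For $h_2$, split the columns into $8h_2$ groups, each of size at most $n/(4h_2)$. For every choice of $h_2$ groups, create a row that equals $4\eps$ on these groups and $0$ elsewhere. This uses at most $2^{8h_2}\le n$ rows; set the remaining rows to zero. Every row has average at most $\eps$, and every set of at most $h_2$ columns is covered by a single row.
\end{proof}

\begin{lemma}
\label{lemma:shield-lb}
Suppose that an $h$-shield exists, with $1\le h\le n$. Then every $(\eps,1/8)$-PAC algorithm with noisy queries has cost $Q\ge\frac n{100\eps^2}\big(\frac{1}{400}\ln\frac h{1000}-1\big)$.
\end{lemma}
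\begin{proof}
Plant each of the $n$ columns with probability $\rho=h/(200n)$. Let the samples be Bernoulli with means
\[
A_{ij}=\tfrac12+B_{ij}-4\eps\,\one\{j\text{ is planted}\}\in[\tfrac14,\tfrac34].
\]
The divergence of one observation is at most $\frac{16}{3}(4\eps)^2\le100\eps^2$. Hence, Lemma~\ref{lemma:light} applies with $m=n$ and $\beta=10\eps$.

Except with probability $1/200$, at most $h$ columns are planted, and then $v\ge1/2$ by property (b). Let $x$ be the returned row strategy, which is determined by the transcript. By property (a), at least $n/2$ columns satisfy $x^\top B_j\le2\eps$; call them \emph{exposed}. A planted exposed column has $x^\top A_j\le1/2-2\eps$. So, when $v\ge1/2$, the algorithm succeeds only if no exposed column is planted.

If $9n/10$ columns are light, then at least $2n/5$ columns are both light and exposed. Given such a transcript, the probability that none of them is planted is at most $\exp\big(-\frac{2n}5\cdot\frac\rho2e^{-400u}\big)$. Therefore,
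\[
\frac78\le\frac1{200}+\frac1{10}+\exp\Big(-\frac{h\,e^{-400u}}{1000}\Big).
\]
This forces $he^{-400u}\le1000$. Substituting $u=1+100\eps^2Q/n$ gives the claim.
\end{proof}

\begin{theorem}
\label{theorem:noisy-lb}
Let $n\ge2$, $\eps\le1/50$, $\delta\le1/8$, and $\kappa=\min\{n,(\ln n)/\eps\}$. Every $(\eps,\delta)$-PAC algorithm for $n\times n$ games with noisy queries has cost $\Omega\big(\frac n{\eps^2}\log\frac\kappa\delta\big)$.
\end{theorem}
\begin{proof}
Let $Q$ be the cost. We have $\kappa\le\min\{n,1/\eps\}\cdot\log_2n\le128(h_1+1)(h_2+1)$. Hence, Lemmas~\ref{lemma:shields} and~\ref{lemma:shield-lb} give absolute constants $c,C>0$ with
\begin{equation}
Q\ge n\eps^{-2}(c\ln\kappa-C). \label{eq:lb-kappa}
\end{equation}

The dependence on $\delta$ follows from the standard argument of~\cite{MT04}. Consider Bernoulli games in which all rows are identical. In the base game, column $1$ has mean $1/2-3\eps$ and all other columns have mean $1/2$. For $j\ge2$, game $j$ differs from it only in that column $j$ has mean $1/2-6\eps$. An $\eps$-equilibrium has $y_1\ge2/3$ in the base game and $y_j\ge2/3$ in game $j$. A query to column $j$ has divergence at most $200\eps^2$ between the two games. The Bretagnolle--Huber inequality states that $P(F)+P'(F^c)\ge\frac12\exp(-\mathrm{KL}(P\|P'))$ for every event $F$; see~\cite[Theorem 14.2]{LS20}. It gives $2\delta\ge\frac12\exp(-200\eps^2\,\E N_j)$, with the expectation taken in the base game. Summing over $j$, we obtain
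\begin{equation}
Q\ge\frac{n-1}{200\eps^2}\ln\frac1{4\delta}\ge\frac n{1200\,\eps^2}\ln\frac1\delta. \label{eq:lb-delta}
\end{equation}
Since $\ln(1/\delta)\ge2$, adding a small enough constant multiple of~\eqref{eq:lb-kappa} to~\eqref{eq:lb-delta} proves the theorem.
\end{proof}

\subsection{Lower Bound with Exact Queries}

With exact queries, the noise has to be built into the matrix. This creates a new difficulty: the algorithm could concentrate its strategy on the entries that it has read. We will show that any near-optimal strategy is too spread out for this.

Fix $\theta\in(0,1/2)$ and let $n^{-1/2+\theta}\le\eps\le1/50$. Below, $n$ is sufficiently large in terms of $\theta$, and $o(1)$ terms are uniform in $\eps$. Set
\begin{gather*}
m=\lfloor n/2\rfloor,\qquad r=\lceil n^{1-\theta}\rceil,\qquad\beta=24\eps,\qquad
h=\Big\lfloor\min\Big\{n^{\theta/4},\frac{\theta\ln n}{8\beta^2}\Big\}\Big\rfloor,\\
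b=\Big\lfloor\frac1{2500\,\eps^2}\Big\rfloor\ge\frac1{5000\,\eps^2},\qquad d=\Big\lfloor\frac\theta5\ln n\Big\rfloor .
\end{gather*}
Note that $\eps^2r\ge n^\theta$ and $bd\le r$.

Plant each of $m$ columns with probability $\rho=h/(200m)$. Given the types, draw a matrix $Z\in\{-1,1\}^{r\times m}$ with independent entries, of mean $0$ in ordinary columns and of mean $-\beta$ in planted ones. The game has the $2m$ columns $(\one+Z_j)/2$ and $(\one-Z_j)/2$. We pad it to size $n\times n$ by duplicating rows and columns, and we regard a row strategy as a vector $x\in\Delta_r$. Such a strategy guarantees the payoff $\frac12-\frac12\|x^\top Z\|_\infty$.

Call $x\in\Delta_r$ \emph{spread} if no set of $bd$ rows has mass more than $1/4$ under $x$. The next two lemmas are proved in Appendix~\ref{appendix:lower}. In both, we condition on an arbitrary set $H$ of planted columns with $|H|\le h$.

\begin{lemma}
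\label{lemma:balanced}
With probability $1-o(1)$, there exists $x^*\in\Delta_r$ with $\|x^{*\top}Z\|_\infty\le\eps$.
\end{lemma}

\begin{lemma}
\label{lemma:spread}
With probability $1-o(1)$, every $x\in\Delta_r$ with $\|x^\top Z\|_\infty\le3\eps$ is spread.
\end{lemma}

Each query reveals one entry of $Z$. We count only the first reading of an entry as an observation. Its divergence is $-\frac12\ln(1-\beta^2)\le\beta^2$, so Lemma~\ref{lemma:light} applies. Given the transcript, the columns of $Z$ are independent, and the unread entries of a column are distributed according to its type.

\begin{lemma}
\label{lemma:violate}
Fix a transcript whose output $x$ is spread, and a column $j$ with $N_j\le bd$. Given this transcript, $|x^\top Z_j|>3\eps$ holds with probability at least $\frac14\min\{\pi_j,1-\pi_j\}$.
\end{lemma}
\begin{proof}
Write $x^\top Z_j=a+U$, where $a$ is the contribution of the entries that were read and $U$ is the contribution of the others.

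\noindent
Case {\rm I}: $a>3\eps$. If the column is ordinary, then $U$ is symmetric. Hence, $a+U>3\eps$ with probability at least $1/2$.

\noindent
Case {\rm II}: $a\le3\eps$. Suppose that the column is planted. Generate each unread entry by drawing $\chi_i\sim\mathrm{Ber}(\beta)$, and setting the entry to $-1$ if $\chi_i=1$ and to a uniform sign otherwise. Let $S$ be the set of unread rows that are not among the $bd$ heaviest rows of $x$. Since $x$ is spread, $S$ has mass at least $1/2$, and $x_i\le1/(4bd)$ for all $i\in S$. Thus, $X\coloneqq\sum_{i\in S}x_i\chi_i$ has mean at least $\beta/2$ and variance at most $\beta/(4bd)$. By Chebyshev's inequality,
\[
\Prob\{X\le\beta/4\}\le\frac{4}{\beta bd}\le\frac12
\]
for large $n$. Given all the $\chi_i$, the uniform signs contribute a symmetric variable to $U$, and the forced entries contribute at most $-X$. Hence, with probability at least $1/4$, we have $U<-\beta/4=-6\eps$, and then $a+U<-3\eps$.
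\end{proof}

\begin{theorem}
\label{theorem:exact-lb}
For every $\theta\in(0,1/2)$ there exist $c_\theta>0$ and $n_\theta$ with the following property. If $n\ge n_\theta$ and $n^{-1/2+\theta}\le\eps\le1/50$, then every $(\eps,1/3)$-PAC algorithm for $n\times n$ games with exact queries has cost at least $c_\theta\frac n{\eps^2}\ln\frac{\ln n}\eps$.
\end{theorem}
\begin{proof}
Let $Q$ be the cost and $u=1+\beta^2Q/m$. Put $\kappa=(\ln n)/\eps$, and note that $\ln n\le\kappa\le n$. Since $\kappa\to\infty$, it suffices to show that $u=\Omega_\theta(\ln\kappa)$. This is immediate if $u>d/5000$. So, assume that $u\le d/5000$. Then every light column has $N_j\le400u/\beta^2\le u/\eps^2\le bd$.

With probability at least $1-1/200-o(1)$, we have $|H|\le h$ and the conclusions of Lemmas~\ref{lemma:balanced} and~\ref{lemma:spread} hold. In that case $v\ge1/2-\eps/2$. Hence, a correct output $x$ satisfies $\|x^\top Z\|_\infty\le3\eps$, and so it is spread.

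Now consider any transcript with a spread output and at least $9m/10$ light columns. By Lemma~\ref{lemma:violate} and the conditional independence of the columns, the conditional probability that $\|x^\top Z\|_\infty\le3\eps$ is at most
\[
\Big(1-\frac\rho8e^{-400u}\Big)^{9m/10}\le\exp\Big(-\frac{h\,e^{-400u}}{2000}\Big).
\]
Using Lemma~\ref{lemma:light}, we get
\[
\frac23\le\frac1{200}+o(1)+\frac1{10}+\exp\Big(-\frac{h\,e^{-400u}}{2000}\Big).
\]
Therefore, $he^{-400u}\le2000$. By the choice of $h$, we have $\ln(h/2000)=\Omega_\theta(\ln\kappa)$ for large $n$. This completes the proof.
\end{proof}

\section{Conclusion and Future Work}

This work determines, up to constant factors, the number of noisy queries needed to find an approximate equilibrium of a square zero-sum game. It does the same for exact queries, at constant confidence, when $\eps\ge n^{-1/2+\Omega(1)}$. In both models the number of actions enters the logarithmic factor only through its own logarithm, unless $1/\eps$ is already polynomial in $n$.

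Our bounds concern queries. It would be interesting to attain them in running time as well, which the direct implementation of $\AlgB$ does not do. We also leave open the exact rate for very unbalanced matrices, and the transition to $\Theta(n^2)$ exact queries as $\eps$ approaches $n^{-1/2}$.

\appendix

\section{Missing Proofs from Section~\ref{section:upper}}
\label{appendix:upper}

\subsection{Proof of Lemma~\ref{lemma:ix}}

Fix a round $t>e$, and condition on the past and on $i_t$. Write $\zeta=\gamma Y_t/p_{t,j_t}$. Since $Y_t\le1$,
\[
\gamma\lhat_{t,j_t}\le\frac{\gamma Y_t}{p_{t,j_t}+\gamma Y_t}=\frac\zeta{1+\zeta}\le\ln(1+\zeta).
\]
All other coordinates of $\lhat_t$ are zero. Hence,
\[
\E\exp\Big(\gamma\sum_{j\in J}\lhat_{t,j}\Big)\le1+\E\big[\zeta\,\one\{j_t\in J\}\big]=1+\gamma\sum_{j\in J}\ell_{t,j}\le\exp\Big(\gamma\sum_{j\in J}\ell_{t,j}\Big).
\]
Therefore, $\exp\big(\gamma\sum_{j\in J}\Err_{(e,t]}(j)\big)$ is a nonnegative supermartingale that equals $1$ at $t=e$. The lemma follows from Ville's maximal inequality. \qed

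\subsection{Proof of Lemma~\ref{lemma:interval}}

Let $\mathcal E_0$ be the event of Lemma~\ref{lemma:ix} with $e=0$, $J=[m]$, and $z=\Lambda$. Since $\Lambda\le\alpha T$, this event implies
\begin{equation}
\gamma\sum_{t\le T}\|\lhat_t\|_1\le\gamma mT+\Lambda\le2\alpha T. \label{eq:total}
\end{equation}
The rest of the proof is deterministic.

Fix an arm $j$ and let $q\in\Omega$ be the vector with $q_j=1-\alpha+\gamma$ and all other coordinates equal to $\gamma$. The first-order optimality of $p_{t+1}$ and the three-point identity for Bregman divergences give
\[
\gamma\langle\lhat_t,p_t-q\rangle\le D(q,p_t)-D(q,p_{t+1})+\Big[\gamma\langle\lhat_t,p_t-p_{t+1}\rangle-D(p_{t+1},p_t)\Big].
\]
The bracket is a sum over the coordinates. Write $\xi=p_{t,a}-p_{t+1,a}$ for a coordinate $a$. If $\xi\le0$, then this coordinate contributes at most $0$. Otherwise, since $\phi''$ is decreasing, it contributes at most
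\[
\gamma\lhat_{t,a}\xi-\tfrac12\phi''(p_{t,a})\xi^2
\le\tfrac{\gamma^2}2\,p_{t,a}(1+mp_{t,a})\,\lhat_{t,a}^{\,2}
\le\tfrac{\gamma^2}2(1+mp_{t,a})\,\lhat_{t,a}.
\]
Here we used $p_{t,a}\lhat_{t,a}\le1$. Since also $\langle p_t,\lhat_t\rangle\le1$, the bracket is at most $\frac{\gamma^2}2(\|\lhat_t\|_1+m)$.

Next, note that $Y_t=\langle\lhat_t,p_t\rangle+\gamma\|\lhat_t\|_1$ and $\langle\lhat_t,q\rangle\le\lhat_{t,j}+\gamma\|\lhat_t\|_1$. Summing over an interval $I$ with first round $t_0$, and using~\eqref{eq:total}, we obtain
\[
R_I(j)-\Err_I(j)=\sum_{t\in I}(Y_t-\lhat_{t,j})
\le\frac{D(q,p_{t_0})}\gamma+\frac{\alpha T}2+\frac52\gamma\sum_{t\le T}\|\lhat_t\|_1
\le\frac{D(q,p_{t_0})}\gamma+\frac{11}2\alpha T.
\]
Since $\Lambda/\gamma=\alpha T$, it remains to check that $D(q,p_{t_0})\le2\Lambda$.

If $t_0=1$, then all coordinates of $\nabla\Phi(p_1)$ are equal. Also, $\phi\le0$ and $\Phi(p_1)=-2\ln2$. Hence, $D(q,p_1)=\Phi(q)-\Phi(p_1)\le2\ln2\le2\Lambda$.

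For general $t_0$, the values of $\phi'$ on $[\gamma,1]$ lie in $[-\ln(1+1/\alpha),0]$. Hence, for every $p\in\Omega$,
\[
D(q,p)\le D(q,p)+D(p,q)=\langle\nabla\Phi(q)-\nabla\Phi(p),q-p\rangle\le2\ln(1+1/\alpha).
\]
This is at most $2\Lambda$ under the additional assumption of the lemma. \qed

\section{Missing Proofs from Section~\ref{section:lower}}
\label{appendix:lower}

\subsection{Proof of Lemma~\ref{lemma:balanced}}

We reweight the rows so that the planted columns look ordinary. A planted entry equals $z\in\{-1,1\}$ with probability $(1-\beta z)/2$. Define $w_i\coloneqq\prod_{j\in H}(1-\beta Z_{ij})^{-1}$. These weights are positive and independent across rows, and
\[
\E w_i=1,\qquad\E[w_iZ_{ij}]=0\ \text{ for all }j,\qquad\E w_i^2=(1-\beta^2)^{-|H|}\le e^{2\beta^2h}\le n^{\theta/4}.
\]

By Chebyshev's inequality, $\sum_iw_i\ge r/2$ except with probability $4n^{\theta/4}/r=o(1)$. Similarly, $|\sum_iw_iZ_{ij}|\le\eps r/2$ for all $j\in H$, except with probability $4hn^{\theta/4}/(\eps^2r)\le4n^{-\theta/2}$.

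By Markov's inequality, $\sum_iw_i^2\le n^{\theta/2}r$ except with probability $n^{-\theta/4}$. The ordinary columns are independent of the weights. Given such weights, Hoeffding's inequality shows that $|\sum_iw_iZ_{ij}|\le\eps r/2$ for all $j\notin H$, except with probability
\[
2m\exp\Big(-\frac{\eps^2r}{8n^{\theta/2}}\Big)\le2m\exp(-n^{\theta/2}/8)=o(1).
\]
When all these events hold, $x^*=w/\sum_iw_i$ has the required property. \qed

\subsection{Proof of Lemma~\ref{lemma:spread}}

Let $\mathcal G$ be the set of vectors $y\in[0,1]^r$ whose coordinates are multiples of $\eps/r$ and which have mass at least $1/5$ on some set of $bd$ rows. We have $|\mathcal G|\le(1+r/\eps)^r=\exp(O(n^{1-\theta}\ln n))$.

Fix $y\in\mathcal G$ and an ordinary column $j$. Split the corresponding $bd$ rows into $d$ blocks of size $b$. For a block $S$, the sum $X_S=\sum_{i\in S}y_iZ_{ij}$ is symmetric, has variance $\sigma_S^2=\sum_{i\in S}y_i^2$, and has fourth moment at most $3\sigma_S^4$. The Paley--Zygmund inequality, applied to $X_S^2$, gives $\Prob\{X_S\ge\sigma_S/2\}\ge3/32$. Also, $\sigma_S\ge\sum_{i\in S}y_i/\sqrt b$ by the Cauchy--Schwarz inequality. The rows outside the blocks contribute a nonnegative amount with probability at least $1/2$. By independence, with probability at least $\frac12(3/32)^d\ge\frac12n^{-\theta/2}$ we have
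\[
y^\top Z_j\ge\frac1{10\sqrt b}\ge5\eps.
\]
At least $m/2$ columns are ordinary. Hence, the probability that some $y\in\mathcal G$ has $y^\top Z_j<5\eps$ for all ordinary columns $j$ is at most $|\mathcal G|\exp(-mn^{-\theta/2}/4)=o(1)$.

Assume that this does not happen, and let $x\in\Delta_r$ be a vector that is not spread. Round its coordinates down to multiples of $\eps/r$, and call the result $y$. Then $\|x-y\|_1\le\eps\le1/50$, so $y\in\mathcal G$. Therefore, some column satisfies $x^\top Z_j\ge5\eps-\eps>3\eps$. \qed

\end{document}
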